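# Data Fusion for Errors-in-Variables with Exposure-Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A target study records one noisy measurement of an exposure, and a source study from another population records two. Existing corrections for this design require the error to be independent of the exposure given observed covariates. We allow the whole error distribution to depend nonparametrically on the unobserved exposure, a setting in which identification is usually obtained from three measurements. We prove that two replicates identify both the exposure distribution and the error mechanism, provided that the errors are conditionally symmetric and their log characteristic function has an integrable interaction between frequency and exposure. Symmetry cannot be weakened to a zero conditional mean. For bounded exposures and ordinary-smooth errors, we show that the latent structure is a Lipschitz function of the observed distribution in explicit weak norms. This yields the parametric rate and Wald inference for smooth target moments and regression coefficients. Under sufficient smoothness, the target density is estimable at the classical known-error rate.

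## 1 Introduction

### 1.1 Background and Motivation

Many studies measure an exposure $X$ once, as $W=X+U$, and must learn about $U$ from replicates collected elsewhere. Zhao, Liu and Wang (2026) show how to do this when the two populations differ. They assume that $U$ is symmetric and independent of $X$ given observed covariates $Z$, with the same conditional law in both studies. Its characteristic function is then the square root of that of the replicate difference.

In dietary data, however, error variability depends on true intake itself (Sarkar et al., 2018). Replicate differences then describe the error averaged over the source exposures, and this average does not transport. For example, let $\sigma^2(x)=\operatorname{Var}(U\mid X=x)$, and let $\mathcal T$ and $\mathcal S$ denote the target and source. The usual correction of the second moment converges to
$$
\mathbb E_{\mathcal T}W^2-\tfrac12\mathbb E_{\mathcal S}(W^{(1)}-W^{(2)})^2=\mathbb E_{\mathcal T}X^2+\mathbb E_{\mathcal T}\sigma^2(X)-\mathbb E_{\mathcal S}\sigma^2(X).
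$$
What a common instrument preserves across populations is the law of $U$ given $(X,Z)$. We ask whether two replicates can recover this law when $X$ is never observed.

### 1.2 Related Literature

For errors independent of $X$, identification from two replicates goes back to Kotlarski (1967). Estimation is studied by Li and Vuong (1998), Delaigle, Hall and Meister (2008), Comte and Kappus (2015), Chen and Zhang (2025), and Capitao-Miniconi, Gassiat and Lehéricy (2024). Schennach (2004) lets one of the two errors depend on $X$, but the other must be independent of $X$.

When all errors depend on $X$, the standard approach is that of Hu and Schennach (2008), which uses three conditionally independent measurements. Sarkar et al. (2018, Section 4) accordingly require three replicates for identification, even in a scale model. Other approaches use support restrictions (Hu and Sasaki, 2017), a regression model shared by two samples (Carroll, Chen and Hu, 2010), or a small-error approximation (Evdokimov and Zeleneev, 2024). Table 1 compares the closest settings.

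**Table 1.** Identification with an unknown error distribution.

| Literature | Measurements per subject | Errors that may depend on $X$ |
|---|---|---|
| Kotlarski (1967); Li and Vuong (1998) | 2 | none |
| Schennach (2004) | 2 | one of the two |
| Hu and Schennach (2008) | 3 | all |
| Zhao, Liu and Wang (2026) | 2 in source, 1 in target | none, given $Z$ |
| This paper (Assumptions 1–3) | 2 in source, 1 in target | all |

Several of our tools have precedents. Symmetry identifies finite location mixtures (Bordes, Mottelet and Vandekerkhove, 2006; Hunter, Wang and Hettmansperger, 2007). Odd cycles identify finite one-factor models (Stanghellini, 1997). Lemma 3 uses the compactness and uniqueness argument familiar from elliptic equations. Our inference follows the principles of corrected scores (Nakamura, 1990) and orthogonal estimation with sample splitting (Chernozhukov et al., 2018).

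### 1.3 Our Approach and Contributions

Each frequency $s$ defines a tilted exposure distribution, with weight proportional to the squared conditional characteristic function of the error. Suppose that two structures generate the same data. At high frequencies, the Fourier transform at $\tau$ of the difference of their tilted distributions approximately changes sign when $s$ increases by $\tau$. We reach one frequency from another by both an even and an odd number of nearly equal steps. The two routes give opposite signs, which forces the difference to vanish.

This argument gives three contributions.

1. Two replicates identify a nonparametric exposure-dependent error law, and hence, under completeness, the target distribution (Theorem 1). Mean-zero errors are not enough (Proposition 1).
2. The identification is Lipschitz stable, with no smoothness assumption on the source exposure distribution (Theorem 2).
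3. Smooth target moments are estimable at the minimax parametric rate, with valid Wald intervals, and the target density at the known-error rate (Theorems 3–5).

## 2 Problem Setup and Error Identification

The source study has $m$ independent copies of $(W^{(1)},W^{(2)},Z)$, where $W^{(j)}=X+U^{(j)}$. An independent target study has $n$ independent copies of $(W,V,Z)$, where $W=X+U$ and $V$ contains outcomes and any further error-free variables.

**Assumption 1 (Transportable error mechanism).** There is a probability kernel $K(du\mid x,z)$ with two properties. In the source, $U^{(1)}$ and $U^{(2)}$ are independent given $(X,Z)$, each with law $K(\cdot\mid X,Z)$. In the target, $U$ has law $K(\cdot\mid X,Z)$ given $(X,V,Z)$.

We condition on $Z=z$ and omit it from the notation. Let $P$ and $Q$ be the source and target laws of $X$. They are carried by a closed interval $I$, which may be $\mathbb R$. Write
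$$
\varphi_s(x)=\int e^{isu}K(du\mid x),\qquad \mathcal F\mu(\tau)=\int e^{i\tau x}\mu(dx).
$$
The product of a function $a$ and a measure $\mu$ is written $a\mu$. The source distribution determines
$$
\Phi(s,t):=\mathbb E_{\mathcal S}e^{isW^{(1)}+itW^{(2)}}=\mathcal F[\varphi_s\varphi_tP](s+t).\tag{1}
$$

**Assumption 2 (Symmetry).** For each $x\in I$, $K(\cdot\mid x)$ is symmetric about zero, and $s\mapsto\varphi_s(x)$ is real analytic on $(0,\infty)$.

Analyticity holds for errors with an exponential moment and for all normal scale mixtures.

**Assumption 3 (Integrable interaction).** For some $s_0>0$ and all $s\ge s_0$ and $x\in I$, we have $\varphi_s(x)>0$ and
$$
\partial_s\log\varphi_s(x)=c(s)+\lambda_s(x),\qquad \int_{s_0}^\infty\|\lambda_s\|_{H^1(I)}\,ds<\infty.\tag{2}
$$

None of $s_0$, $c$ and $\lambda$ is known. For bounded $I$, condition (2) says that $\|\partial_x\partial_s\log\varphi_s\|_{L^2(I)}$ is integrable at infinity. Errors independent of $X$ have $\lambda=0$. The dependence on $X$ need not be small, as the following examples show.

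* **Arbitrary peaked densities.** Let $I$ be bounded and let the error density be $\kappa(|u|,x)$. Suppose that $\kappa$ is smooth on $[0,\infty)\times I$, that it and its derivatives decay exponentially in $u$ uniformly in $x$, and that $\partial_u\kappa(0,x)<0$. Integration by parts gives
$$
s^2\varphi_s(x)=-2\partial_u\kappa(0,x)-2\int_0^\infty\cos(su)\,\partial_u^2\kappa(u,x)\,du.
$$
The integral and its $s$-derivative are $O(s^{-2})$, as are their $x$-derivatives. Hence (2) holds.
* **Unbounded exposures and variances.** Let $\varphi_s(x)=\{1+\sigma^2(x)s^2\}^{-\beta/2}$, where $\sigma^{-2}$ is a constant plus a function in $H^1(I)$. Then $\|\lambda_s\|_{H^1}=O(s^{-3})$. This covers $\sigma^2(x)=a+bx^2$ on $\mathbb R$, with $a,b>0$.
* **Supersmooth errors.** Adding independent normal noise to either example changes only $c(s)$.

Normal errors whose variance depends on $x$ violate Assumption 3. On a bounded interval with a smooth positive variance, mixing them with any positive proportion of Laplace errors brings them within the first example.

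Call $K$ *complete* if the only finite complex measure $\mu$ on $I$ with $\mathcal F[\varphi_t\mu](t)=0$ for all $t$ is $\mu=0$. This is the condition for one measurement to identify every exposure law when $K$ is known.

**Theorem 1 (Identification from two replicates).** *Consider structures satisfying Assumptions 1–3.*

*(a) The law of $(W^{(1)},W^{(2)})$ determines $P$, and it determines $K(\cdot\mid x)$ for $P$-almost every $x$.*

*(b) Among such structures with $Q\ll P$ and $K$ complete, the two observed distributions determine the target law of $(X,V)$.*

Part (a) imposes no condition on $P$. With covariates of any type, the theorem applies at almost every $z$. The overlap condition is then absolute continuity of the target law of $(X,Z)$ with respect to the source law.

For errors independent of $X$, symmetry is only a convenience. Here it is not.

**Proposition 1 (A zero mean is not enough).** *Let $P$ be uniform on $[-1,1]$, and let the errors be Laplace and independent of $X$. For a suitable smooth positive target density, there is a second structure with the same source and target measurement distributions but a different target variance of $X$. Its error kernel is complete and has conditional mean zero and exponential moments. Its characteristic function is nonvanishing and satisfies (2).*

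## 3 The Estimation Method

### 3.1 Minimum-Distance Plug-in Estimation

In Sections 3 and 4, $I=[-1,1]$, and $Z$ is absent or fixed at one value of a discrete covariate. Put $\langle t\rangle=1+|t|$ and $\langle(s,t)\rangle=1+|s|+|t|$. For a function $F$ on $\mathbb R$ or $\mathbb R^2$, let
$$
|F|_k=\sup_y\,\langle y\rangle^{-k}|F(y)|.
$$
Fix $\beta,\gamma>0$, $A\ge1$ and an integer $r\ge4\beta+7$. Define
$$
q=2\beta+\tfrac32,\qquad T_\varphi\mu(t)=\langle t\rangle^\beta\,\mathcal F[\varphi_t\mu](t).
$$

**Assumption 4 (Ordinary-smooth errors).** The kernel belongs to the class $\mathcal K$ of symmetric kernels that satisfy, for all $s$ and $x$:

1. $A^{-1}\le\langle s\rangle^\beta\varphi_s(x)\le A$ and $\int e^{|u|/A}K(du\mid x)\le A$.
2. For $1\le j\le r$, $\partial_x^j\partial_s\log\varphi_s(x)$ is continuous and bounded in absolute value by $A\langle s\rangle^{-1-\gamma}$.
3. $|\mathcal F\mu|_0\le A|T_\varphi\mu|_0$ for every finite complex measure $\mu$ on $I$.

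Condition 3 makes completeness uniform over the class. By Lemma 3, every complete kernel satisfying conditions 1 and 2 satisfies condition 3 after enlarging $A$. By (8) below, condition 3 also persists, with a larger constant, under perturbations that are small in $\sup_t\langle t\rangle^\beta\|\cdot\|_{C^2}$.

For example, Laplace errors with any smooth, positive, strictly monotone scale $\sigma(x)$ are covered. If $T_\varphi\mu=0$, then $\int e^{-y/\sigma}e^{x/\sigma}\sigma^{-1}d\mu=0$ for all $y>1$. Uniqueness of Laplace transforms gives $\mu=0$.

We estimate moments $\theta(\psi)=\mathbb E_{\mathcal T}\{H\psi(X)\}$, where $H$ is a real function of $V$.

**Assumption 5 (Smooth overlap).** $\mathbb E_{\mathcal T}H^4\le A$, and $\mathbb E_{\mathcal T}(H;X\in dx)=\omega(x)P(dx)$ with $\|\omega\|_{C^r}\le A$.

For $H=1$, $\omega$ is the ratio $dQ/dP$. Neither law needs a Lebesgue density.

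Let $\widetilde\Phi$ and $\widetilde\phi$ be the empirical versions of $\Phi$ and of $\phi(t)=\mathbb E_{\mathcal T}(He^{itW})$. Write $\Phi_{P',\varphi'}$ for (1) evaluated at a candidate structure. The plug-in estimator has three steps.

1. Choose $(\widehat P,\widehat\varphi)$ to minimize $|\Phi_{P',\varphi'}-\widetilde\Phi|_1$, up to $m^{-1/2}$, over probability measures $P'$ on $I$ and $\varphi'\in\mathcal K$.
2. Choose $\widehat\omega$ to minimize $|T_{\widehat\varphi}(\omega'\widehat P)-\langle\cdot\rangle^\beta\widetilde\phi|_{2q}$, up to $n^{-1/2}$, over real $\omega'$ with $\|\omega'\|_{C^r}\le A$.
3. Set $\widehat\theta(\psi)=\int\psi\,\widehat\omega\,d\widehat P$.

No bandwidth is needed. Every minimization in this paper is over a fixed countable subset that is dense for the criterion, so the estimators are measurable.

### 3.2 Orthogonal Correction

For inference, compute $\widehat K$ and $\widehat\omega$ from half of each sample. Then find $h$ and a symmetric function $\chi$ such that, for all $x\in I$ and $v\in\mathbb R$,
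$$
\int h(x+u)\,\widehat K(du\mid x)=\psi(x),\tag{3}
$$
$$
\int\{\chi(x+v,x+u)+\chi(x-v,x+u)\}\,\widehat K(du\mid x)=\widehat\omega(x)\Big\{\frac{h(x+v)+h(x-v)}2-\psi(x)\Big\}.\tag{4}
$$
We take solutions of the form
$$
h(y)=\operatorname{Re}\int e^{ity}d\pi,\qquad \chi(y_1,y_2)=\operatorname{Re}\int e^{isy_1+ity_2}d\Pi,
$$
where $\pi$ and $\Pi$ are complex measures and $\Pi$ is symmetric in $(s,t)$. Among these, we minimize up to one the quantity
$$
\int\langle t\rangle^{3\beta+5}d|\pi|+\int\langle(s,t)\rangle^2d|\Pi|.\tag{5}
$$
Lemma 4 shows that solutions exist and that (5) is uniformly bounded. With $\widetilde{\mathbb E}$ denoting averages over the held-out halves, the corrected estimator is
$$
\widehat\theta^{\,c}=\widetilde{\mathbb E}_{\mathcal T}\{Hh(W)\}-\widetilde{\mathbb E}_{\mathcal S}\{\chi(W^{(1)},W^{(2)})\}.
$$

### 3.3 Application to Regression Models

Consider the least-squares regression of an outcome on smooth functions of $X$ and on error-free covariates. Each entry of the normal equations has the form $\mathbb E_{\mathcal T}\{H\psi(X)\}$. When the design matrix is nonsingular, the coefficients are smooth functions of finitely many such moments, and Theorem 5 applies.

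## 4 Theoretical Properties

Constants $C$ in this section depend only on $\beta,\gamma,r,A$, and on $\alpha$ where it appears. Proofs are in the appendices.

### 4.1 Lipschitz Stability

The function $(\tau,s)\mapsto\mathcal F[\varphi_sP](\tau)$ is the joint characteristic function of the unobserved pair $(X,U)$.

**Theorem 2 (Stability).** *Let $\varphi,\varphi'\in\mathcal K$, and let $P,P'$ be any probability measures on $I$. Define $\Phi,\Phi'$ by (1). Then, for all real $s$ and $\tau$,*
$$
\big|\mathcal F[\varphi_sP-\varphi'_sP'](\tau)\big|\le C\,\langle s\rangle^{-\beta}\big(\langle s\rangle+\langle\tau\rangle^2\big)^q\,|\Phi-\Phi'|_1.\tag{6}
$$

Thus recovering the latent structure costs only a fixed power of frequency, and the dependence on the data is linear.

### 4.2 Rates of Convergence

**Theorem 3 (Parametric rate).** *Under Assumptions 1, 4 and 5,*
$$
\mathbb E\sup_{\|\psi\|_{C^r}\le1}|\widehat\theta(\psi)-\theta(\psi)|^2\le C\Big(\frac1n+\frac1m\Big).
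$$
*If $A$ is large enough, the minimax squared risk for $\mathbb E_{\mathcal T}X^2$ is at least a constant multiple of $1/n+1/m$.*

For density estimation, take $H=1$. Let $\mathcal D_\alpha$ be the set of densities $f$ on $I$ with $\int\langle t\rangle^{2\alpha}|\mathcal Ff(t)|^2dt\le A$. Put $t_n=n^{1/(2\alpha+2\beta+1)}$. Let $\widehat f$ minimize $\|T_{\widehat\varphi}f'-\langle\cdot\rangle^\beta\widetilde\phi\|_{L^2[-t_n,t_n]}$ over $f'\in\mathcal D_\alpha$, up to $n^{-1/2}$.

**Theorem 4 (Target density).** *Suppose that Assumptions 1 and 4 hold, that $P$ has a density at least $1/A$ on $I$, and that $Q$ has density $f\in\mathcal D_\alpha$ with $q\le\alpha\le r-2$. Let $r_0=\lceil4\beta\rceil+6$ and $\zeta=(r-r_0)/(r+r_0)$. Then*
$$
\mathbb E\|\widehat f-f\|_2^2\le C\big\{n^{-2\alpha/(2\alpha+2\beta+1)}+m^{-\zeta}\big\}.
$$

The first term is the classical rate for a known error law that does not depend on $X$ (Fan, 1991, 1993). Since $\zeta\to1$ as $r\to\infty$, this term dominates when $m\gtrsim n$ and the error mechanism is sufficiently smooth in $x$.

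### 4.3 Inference for Smooth Targets

**Theorem 5 (Wald inference).** *Let $\theta_l=\mathbb E_{\mathcal T}\{H_l\psi_l(X)\}$ for $l=1,\dots,d$, where $\|\psi_l\|_{C^r}\le A$. Suppose that Assumptions 1 and 4 hold, that each $H_l$ satisfies Assumption 5, that $P$ has support $I$, and that $m\asymp n$. Let $F$ be real and continuously differentiable near $\theta$, with*
$$
\operatorname{Var}_{\mathcal T}\Big\{\sum_l\partial_lF(\theta)H_l\psi_l(X)\Big\}>0.
$$
*Let $\widehat\Sigma$ be the sum of the held-out sample covariance matrices of $(H_lh_l)_l$ and $(\chi_l)_l$, each divided by its held-out sample size. Then*
$$
\frac{F(\widehat\theta^{\,c})-F(\theta)}{\{\nabla F(\widehat\theta^{\,c})^\top\widehat\Sigma\,\nabla F(\widehat\theta^{\,c})\}^{1/2}}\ \xrightarrow{d}\ N(0,1).
$$

The limit is centered at the target itself, and the functions $\psi_l$ need not be polynomial or trigonometric.

## 5 Discussion

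Conditional symmetry can replace a third measurement. Under Assumption 3, the design of Zhao, Liu and Wang (2026) identifies an error mechanism that depends nonparametrically on the true exposure. Under Assumptions 4 and 5, this generality does not change the rate for smooth target moments.

We do not know whether Assumption 3 can be removed. The main excluded case is normal error with an exposure-dependent variance. Identification allows unbounded exposures and arbitrary covariates in the error law, whereas the estimation theory requires a bounded exposure and discrete $Z$. The estimators solve infinite-dimensional optimization problems, and the constant in Theorem 2 comes partly from a compactness argument. We make no claim about computation, finite-sample performance or efficiency.

## Appendix A1. Preliminaries

**Multipliers.** Let $\mathcal A=\mathbb R+H^1(I)$, with norm $\|a\|_{\mathcal A}=\inf_c\{|c|+\|a-c\|_{H^1}\}$. Up to an equivalent norm, this is a Banach algebra of bounded continuous functions. A function in $H^1(I)$ extends to $H^1(\mathbb R)$, where its Fourier transform is integrable. Therefore
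$$
|\mathcal F[a\mu]|_0\le C\|a\|_{\mathcal A}|\mathcal F\mu|_0.\tag{7}
$$
If $I=[-1,1]$ and $2\le j\le r$, extend $a\in C^j(I)$ to a compactly supported $C^j$ function. Fourier inversion gives
$$
|\mathcal F[a\mu](\tau)|\le C\|a\|_{C^j}\int\langle v\rangle^{-j}|\mathcal F\mu(\tau+v)|\,dv.\tag{8}
$$
In particular, $|\mathcal F[a\mu]|_k\le C\|a\|_{C^j}|\mathcal F\mu|_k$ when $|k|\le j-2$.

For $M\ge1$, put $\rho_M(s,\tau)=\langle s\rangle+M\langle\tau\rangle^2$, and write $\rho=\rho_1$. We have $\rho_M(s,\tau+v)\le\rho_M(s,\tau)\langle v\rangle^2$. Hence, for $0\le k\le j-2$, the same multiplier bound holds with the weight $\rho_M(s,\tau)^{k/2}$ in place of $\langle\tau\rangle^k$. Its constant does not depend on $s$ or $M$.

**Normalization.** Define
$$
w_s=\Phi(-s,s)^{1/2},\qquad g_s=\frac{\varphi_s}{w_s},\qquad G(s,t)=\frac{\Phi(-s,t)}{w_sw_t}.
$$
By symmetry, $g_s$ is real and even in $s$. Thus $\int g_s^2dP=1$, $G(s,t)=\mathcal F[g_sg_tP](t-s)$, and $|G|\le1$.

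Because $\int g_s^2dP=\int g_t^2dP$, the continuous function $\log(g_t/g_s)$ vanishes somewhere in $I$. This controls its additive constant. Assumption 3 therefore gives
$$
\|\log(g_t/g_s)\|_{\mathcal A}\le C\int_s^t\|\lambda_u\|_{H^1}du,\qquad s_0\le s\le t,\tag{9}
$$
and Assumption 4 gives
$$
\|\log(g_t/g_s)\|_{C^r}\le C\int_s^t\langle u\rangle^{-1-\gamma}du,\qquad 0\le s\le t.\tag{10}
$$
Under Assumption 4 we also have $w_s\asymp\langle s\rangle^{-\beta}$ and $g_0=1$. Hence $g_s$ and $1/g_s$ are bounded in $C^r$, and $g_s$ has a limit $g_\infty$ with $\|g_s/g_\infty-1\|_{C^r}\le C\langle s\rangle^{-\gamma}$.

**Comparing two structures.** Primes denote a second structure. Put $B_s=g_s^2P-g_s'^2P'$, $R=g_t/g_s$ and $R'=g'_t/g'_s$. Since $B_t=R^2g_s^2P-R'^2g_s'^2P'$, expansion gives the exact identity
$$
2(g_sg_tP-g'_sg'_tP')=a_{s,t}B_s+b_{s,t}B_t,\qquad a_{s,t}=\frac{2RR'}{R+R'},\quad b_{s,t}=\frac2{R+R'}.\tag{11}
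$$
The Fourier transform of the left side at $t-s$ is $2(G-G')(s,t)$.

**Lemma 1 (Odd cycle).** *For any family of finite measures $B_s$, let $e(s,\tau)=\mathcal F[B_s+B_{s+\tau}](\tau)$. For $\tau\ge0$ and even $J\ge2$, put $t=s+J\tau$ and $\tau^\circ=J\tau/(J+1)$. Then*
$$
2|\mathcal FB_s(\tau)|\le\sum_{j=0}^{J-1}|e(s+j\tau,\tau)|+\sum_{j=0}^{J}|e(s+j\tau^\circ,\tau^\circ)|+\sum_{u=s,t}|\mathcal FB_u(\tau)-\mathcal FB_u(\tau^\circ)|.
$$

*Proof.* Both chains end at $t$, and their alternating sums telescope:
$$
\sum_{j=0}^{J-1}(-1)^je(s+j\tau,\tau)=\mathcal FB_s(\tau)-\mathcal FB_t(\tau),
$$
$$
\sum_{j=0}^{J}(-1)^je(s+j\tau^\circ,\tau^\circ)=\mathcal FB_s(\tau^\circ)+\mathcal FB_t(\tau^\circ).
$$
Add these identities and use the triangle inequality. ∎

## Appendix A2. Proofs of the Identification Results

**Proof of Theorem 1.** Suppose $\Phi=\Phi'$, so that $w=w'$ and $G=G'$. Let $\ell(u)=\|\lambda_u\|_{H^1}+\|\lambda'_u\|_{H^1}$, and choose $s_*$ large enough that $\int_{s_*}^\infty\ell$ is small. By (9) and power-series expansion in $\mathcal A$,
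$$
\|a_{s,t}-1\|_{\mathcal A}+\|b_{s,t}-1\|_{\mathcal A}\le C\int_s^t\ell,\qquad s_*\le s\le t.
$$
Let $N=\sup_{s\ge s_*}|\mathcal FB_s|_0$, which is at most 2. By (11) and (7),
$$
|e(s,\tau)|\le CN\int_s^{s+\tau}\ell,\qquad s\ge s_*,\ \tau\ge0.
$$
Each of the first two sums in Lemma 1 is therefore at most $CN\int_{s_*}^\infty\ell$, for every $J$.

By (9), all $B_u$ with $u\ge s_*$ are dominated by the single finite measure $C(g_{s_*}^2P+g_{s_*}'^2P')$. Their Fourier transforms are uniformly equicontinuous, so the last sum in Lemma 1 tends to zero as $J\to\infty$. Negative $\tau$ are covered by conjugation, because $B_s$ is real. We obtain
$$
N\le CN\int_{s_*}^\infty\ell,
$$
with $C$ independent of $s_*$. Hence $N=0$ for large $s_*$. That is, $\varphi_s^2P=\varphi_s'^2P'$ for all $s\ge s_*$.

Let $p,p'$ be the densities of $P,P'$ with respect to $P+P'$. By positivity, for almost every $x$,
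$$
\varphi_s(x)\sqrt{p(x)}=\varphi'_s(x)\sqrt{p'(x)}
$$
at all rational $s\ge s_*$. Analyticity extends this to all $s>0$. Letting $s\downarrow0$ gives $p=p'$, and then $\varphi_s(x)=\varphi'_s(x)$ for all $s$. This proves (a).

For (b), let $H$ be any bounded function of $V$ and let $Q_H(dx)=\mathbb E_{\mathcal T}(H;X\in dx)$. Then $\mathbb E_{\mathcal T}(He^{itW})=\mathcal F[\varphi_tQ_H](t)$. Both $Q_H$ and $Q'_H$ are absolutely continuous with respect to $P$, so (a) gives $\mathcal F[\varphi_t(Q_H-Q'_H)](t)=0$ for all $t$. Completeness gives $Q_H=Q'_H$. ∎

**Proof of Proposition 1.** Choose $e_1,e_2\in C_c^\infty(-1,1)$, orthonormal in $L^2[-1,1]$ and orthogonal to $1$ and $x$. Take $e_1$ odd and $e_2$ even, with $\int x^2e_2\ne0$. Let $O$ rotate their span through a small angle $\vartheta\neq0$ and fix its orthogonal complement. Then $O-\mathrm{Id}$ has a smooth kernel $E(y,x)$ of order $\vartheta$.

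Let $\kappa(u)=e^{-|u|}/2$, and let $\mathsf Kf=\kappa*f$. The operator $\mathsf K'=\mathsf KO$ has kernel
$$
\kappa'(w\mid x)=\kappa(w-x)+\int\kappa(w-y)E(y,x)\,dy.
$$
This is positive for small $\vartheta$, since $\kappa(w-y)\le e^2\kappa(w-x)$. It has integral one and mean $x$, since $E(\cdot,x)$ is orthogonal to $1$ and $y$. It is complete because $O$ is invertible on measures. Its error characteristic function is
$$
(1+s^2)^{-1}\Big\{1+\int e^{is(y-x)}E(y,x)\,dy\Big\}.
$$
The integral is of order $\vartheta$ and decreases rapidly in $s$ with all its derivatives. This gives nonvanishing and (2).

The source density is the kernel of $\frac12\mathsf K\mathsf K^*$, which equals $\frac12\mathsf K'\mathsf K'^*$. For small $\varepsilon>0$, both $f=\frac12+\varepsilon e_1$ and $f'=O^{-1}f$ are positive densities, and $\mathsf Kf=\mathsf K'f'$. Their means agree, while their second moments differ by $\pm\varepsilon\sin\vartheta\int x^2e_2\ne0$. ∎

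## Appendix A3. Proof of Stability

**Lemma 2 (High frequencies).** *Let $p\in\{1,2\}$ and $q_p=2\beta+p+\frac12$. Let $B_s$, $s\ge0$, be any real measures on $[-1,1]$ with total variation $O(\langle s\rangle^\beta)$. Suppose that, for $0\le s\le t$, some functions $a_{s,t},b_{s,t}$ satisfy*
$$
\|a_{s,t}-1\|_{C^r}+\|b_{s,t}-1\|_{C^r}\le C_0\int_s^t\langle u\rangle^{-1-\gamma}du,
$$
$$
|\mathcal F[a_{s,t}B_s+b_{s,t}B_t](t-s)|\le\eta\langle t\rangle^{2\beta+p}.
$$
*Then there are $s_*$ and $C$, depending only on $C_0,\beta,\gamma,r$, such that $|\mathcal FB_s(\tau)|\le C\eta\,\rho(s,\tau)^{q_p}$ for all $s\ge s_*$ and all $\tau$.*

*Proof.* Since $2q_p\le r-2$, the weighted multiplier bound applies. Define
$$
N=\sup_{s\ge s_*,\,\tau}\frac{|\mathcal FB_s(\tau)|}{\rho_M(s,\tau)^{q_p}}<\infty.
$$
Fix $s\ge s_*$ and $\tau\ge0$, and write $\varrho=\rho_M(s,\tau)$. In Lemma 1, take an even $J\in[M\langle\tau\rangle,3M\langle\tau\rangle]$. Then
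$$
2J+1\le7(M\varrho)^{1/2},\qquad |\tau-\tau^\circ|\le M^{-1},
$$
and $\rho_M(u,\sigma)\le4\varrho$ for all $u\in[s,t]$ and $\sigma\in[0,\tau]$.

By the hypotheses and (8), every term of either chain satisfies
$$
|e(u,\sigma)|\le\eta(4\varrho)^{2\beta+p}+CN\varrho^{q_p}\int_u^{u+\sigma}\langle v\rangle^{-1-\gamma}dv.
$$
Applying (8) with $a(x)=x$ gives $|\partial_\sigma\mathcal FB_u(\sigma)|\le CN\varrho^{q_p}$ on the same range. Lemma 1 now yields
$$
|\mathcal FB_s(\tau)|\le C\varrho^{q_p}\big\{M^{1/2}\eta+N(\langle s_*\rangle^{-\gamma}+M^{-1})\big\},
$$
with $C$ independent of $M$ and $s_*$. Conjugation covers $\tau<0$. Choose $M$ and $s_*$ so that $C(\langle s_*\rangle^{-\gamma}+M^{-1})\le\frac12$. Taking the supremum gives $N\le2CM^{1/2}\eta$, and $\rho_M\le M\rho$ completes the proof. ∎

**Lemma 3 (Uniform inversion).** *Let $0\le k\le r-2$ and $s_*\ge0$. Uniformly over $\varphi\in\mathcal K$:*

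*(a) $|\mathcal F\mu|_k\le C\sup_{|t|\ge s_*}\langle t\rangle^{-k}|T_\varphi\mu(t)|$ for every finite complex measure $\mu$ on $I$.*

*(b) $\|f\|_2\le C\|T_\varphi f\|_2$ for every $f\in L^2(I)$.*

*Part (a) also holds for any single complete symmetric kernel that satisfies conditions 1 and 2 of Assumption 4.*

*Proof.* Form $w$ and $g$ using any $P$, and set $\nu=g_\infty\mu$. Then $|\mathcal F\nu|_k\asymp|\mathcal F\mu|_k$ and $|T_\varphi\mu(t)|\asymp|\mathcal F[(g_t/g_\infty)\nu](t)|$. By (8),
$$
|\mathcal F\nu(t)|\le C|T_\varphi\mu(t)|+C\langle t\rangle^{-\gamma}\int\langle v\rangle^{-r}|\mathcal F\nu(t+v)|\,dv.\tag{12}
$$

Suppose that (a) fails. Then there are $\varphi^j\in\mathcal K$ and measures $\mu_j$ such that, with $\nu_j=g^j_\infty\mu_j$,
$$
|\mathcal F\nu_j|_k=1,\qquad \sup_{|t|\ge s_*}\langle t\rangle^{-k}|T_{\varphi^j}\mu_j(t)|\to0.
$$
By (12), for large $j$ the supremum defining $|\mathcal F\nu_j|_k$ is attained in a fixed compact interval. By (8), the derivatives of $\mathcal F\nu_j$ are locally bounded, uniformly in $j$. Along a subsequence, $\mathcal F\nu_j$ therefore converges locally uniformly to some $F\ne0$ with $|F|_k\le1$.

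Dominated convergence in (12) gives
$$
|F(t)|\le C\langle t\rangle^{-\gamma}\int\langle v\rangle^{-r}|F(t+v)|\,dv,\qquad|t|\ge s_*.
$$
Thus $|F|_l<\infty$ implies $|F|_{l-\gamma}<\infty$ for $l\in[-2,k]$. Finitely many iterations give $|F|_{-2}<\infty$. The inverse Fourier transform $f$ of $F$ is therefore continuous. It vanishes outside $I$, because $\nu_j\to f$ as tempered distributions.

Put $f_j=f/g^j_\infty$. By (8) and dominated convergence, $T_{\varphi^j}(f_j-\mu_j)\to0$ pointwise. Hence $T_{\varphi^j}f_j(t)\to0$ for $|t|\ge s_*$. The functions $t\mapsto\mathcal F[\varphi^j_tf_j](t)$ are analytic and uniformly bounded on $|\operatorname{Im}t|<1/A$. By Vitali's theorem, they tend to zero locally uniformly. Moreover, (8) gives $|T_{\varphi^j}f_j(t)|\le C\langle t\rangle^{-2}$.

It follows that $|T_{\varphi^j}f_j|_0\to0$. Condition 3 then gives $|F|_0\le C|\mathcal Ff_j|_0\to0$, a contradiction. For a single kernel, $f_j$ does not depend on $j$, and $T_\varphi f_j=0$ contradicts completeness.

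For (b), take $\mu=f\,dx$. Integrate the square of (12) over $|t|>t_0$ and apply Young's inequality. For large $t_0$ the last term can be absorbed. Bounding the range $|t|\le t_0$ by a supremum gives
$$
\|f\|_2\le C\|T_\varphi f\|_2+C|\mathcal Ff|_\beta.
$$
Let $\phi_f(t)=\mathcal F[\varphi_tf](t)$. By (a), $|\mathcal Ff|_\beta\le C|\phi_f|_0$. The function $\phi_f$ is Lipschitz with constant $C\|f\|_2$, so averaging over intervals of length $\varepsilon$ gives
$$
|\phi_f|_0\le C\varepsilon\|f\|_2+\varepsilon^{-1/2}\|T_\varphi f\|_2.
$$
Taking $\varepsilon$ small proves (b). ∎

**Proof of Theorem 2.** Let $\eta=|\Phi-\Phi'|_1$. Since $w_s\asymp w'_s\asymp\langle s\rangle^{-\beta}$ and $|G'|\le1$,
$$
|w_s-w'_s|\le C\eta\langle s\rangle^{\beta+1},\qquad |(G-G')(s,t)|\le C\eta\langle(s,t)\rangle^{2\beta+1}.\tag{13}
$$
By (10), (11) and (13), Lemma 2 applies with $p=1$. It gives $|\mathcal FB_s(\tau)|\le C\eta\rho(s,\tau)^q$ for $s\ge s_*$.

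Write $g_*=g_{s_*}$ and $D_s=g_sg_*P-g'_sg'_*P'$. Identity (11) for the pair $(s_*,s)$, together with (8) and evenness, shows that
$$
|\mathcal FD_s(\tau)|\le C\eta\,\rho(s,\tau)^q\tag{14}
$$
for $|s|\ge s_*$. Direct expansion gives, for all $s$ and $t$,
$$
g_sg_tP-g'_sg'_tP'=\frac{g_t}{g_*}D_s+\frac{g'_s}{g'_*}\Big(D_t-\frac{g_t}{g_*}D_{s_*}\Big).\tag{15}
$$
For $|s|\le s_*\le|t|$, take the Fourier transform of (15) at $t-s$. By (13), (14) and (8),
$$
|\mathcal F[g_tD_s/g_*](t-s)|\le C\eta\langle t\rangle^{2q}.
$$
Apply Lemma 3(a) with $k=2q$ and $\mu=e^{-isx}D_s/g_*$. This extends (14) to $|s|\le s_*$.

Now set $t=0$ in (15). Since $g_0=g_0'=1$, we obtain $|\mathcal F[g_sP-g'_sP'](\tau)|\le C\eta\rho(s,\tau)^q$ for all $s$. Finally,
$$
\varphi_sP-\varphi'_sP'=w_s(g_sP-g'_sP')+(w_s-w'_s)g'_sP'.
$$
Inequality (6) follows from (13), because $\beta+1\le q-\beta$. ∎

## Appendix A4. Proofs of the Rates

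**Proof of Theorem 3.** Put
$$
\epsilon_{\mathcal S}=|\widetilde\Phi-\Phi|_1+m^{-1/2},\qquad\epsilon_{\mathcal T}=|\widetilde\phi-\phi|_1+n^{-1/2},\qquad\epsilon=\epsilon_{\mathcal S}+\epsilon_{\mathcal T}.
$$
On a unit square, Sobolev's inequality bounds $\sup|F|^4$ by $C\int(|F|^4+|\nabla F|^4)$. The function $\widetilde\Phi-\Phi$ and its first derivatives are centered averages with fourth moments at most $Cm^{-2}$. Summing over unit squares with the integrable weight $\langle(s,t)\rangle^{-4}$ gives $\mathbb E\epsilon_{\mathcal S}^4\le Cm^{-2}$. The same argument on the line gives $\mathbb E\epsilon_{\mathcal T}^4\le Cn^{-2}$, since $\mathbb E_{\mathcal T}\{H^4(1+W^4)\}\le C$.

By construction, $|\Phi_{\widehat P,\widehat\varphi}-\Phi|_1\le2\epsilon_{\mathcal S}$. Theorem 2 and (8) give
$$
|\mathcal F[\widehat P-P]|_{2q}+|T_{\widehat\varphi}(\omega\widehat P)-T_\varphi(\omega P)|_{2q}\le C\epsilon_{\mathcal S}.
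$$
Since $T_\varphi(\omega P)=\langle\cdot\rangle^\beta\phi$, the criterion in step 2 is at most $C\epsilon$ at the true $\omega$. Hence $|T_{\widehat\varphi}\{(\widehat\omega-\omega)\widehat P\}|_{2q}\le C\epsilon$. Lemma 3(a), the bound on $\widehat P-P$, and (8) yield
$$
|\mathcal F[\widehat\omega\widehat P-\omega P]|_{2q}+|\mathcal F[(\widehat\omega-\omega)P]|_{2q}\le C\epsilon.\tag{16}
$$
Applying (8) with $a=\psi$ and $\tau=0$ proves the upper bound.

For the lower bound, let $P$ be uniform and let $f$ be a smooth density supported in $[-\frac12,\frac12]$. Let $\kappa$ be the symmetric gamma density with characteristic function $(1+s^2)^{-\beta/2}$. Let $\nu$ be uniform on $[-\frac14,\frac14]$, and put $\nu_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\nu$ for $\varepsilon\le\frac14$. The density $\kappa$ is locally bounded below and has tails of order $|u|^{\beta/2-1}e^{-|u|}$, so $\kappa*\nu\le C\kappa$.

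Compare the pairs of error and target densities $(\kappa,f*\nu_\varepsilon)$ and $(\kappa*\nu_\varepsilon,f)$. Both are admissible for large $A$, and they give the same target data. Their source laws have $\chi^2$ divergence $O(\varepsilon^2)$, while their values of $\mathbb E_{\mathcal T}X^2$ differ by $\varepsilon/48$. Le Cam's two-point bound with $\varepsilon\asymp m^{-1/2}$ gives the term $1/m$. For the term $1/n$, keep $\kappa$ fixed and compare $f$ with $\{1+\varepsilon(x^2-\int x^2f)\}f$, where $\varepsilon\asymp n^{-1/2}$. ∎

**A bound on the fitted kernel.** Let $\xi_t=\langle t\rangle^\beta(\varphi_t-\widehat\varphi_t)$, so that $\|\xi_t\|_{C^r}\le C$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm. Let $j_0=r_0-1$, which satisfies $2q+2\le j_0\le r-2$. We have
$$
(\varphi_t-\widehat\varphi_t)P=(\varphi_tP-\widehat\varphi_t\widehat P)-\widehat\varphi_t(P-\widehat P).
$$
Theorem 2 and (8) therefore give $|\mathcal F[\xi_tP]|_{2q}\le C\epsilon_{\mathcal S}\langle t\rangle^q$. Applying (8) with $a=\xi_t$, $\mu=\xi_tP$ and $\tau=0$ gives
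$$
\|\xi_t\|_P^2\le C\epsilon_{\mathcal S}\langle t\rangle^q\|\xi_t\|_{C^{j_0}}.\tag{17}
$$

**Proof of Theorem 4.** Sobolev embedding, interpolation and the lower bound on the source density give
$$
\|\xi_t\|_{C^{j_0}}\le C\|\xi_t\|_{H^{r_0}}\le C\|\xi_t\|_P^{1-r_0/r}.
$$
Combined with (17), this yields $\|\xi_t\|_{C^{j_0}}\le C(\epsilon_{\mathcal S}\langle t\rangle^q)^\zeta$. Now $(T_\varphi f-T_{\widehat\varphi}f)(t)=\mathcal F[\xi_tf](t)$. By (8) and Young's inequality,
$$
\|T_\varphi f-T_{\widehat\varphi}f\|_2\le C\epsilon_{\mathcal S}^\zeta\,\|\langle\cdot\rangle^q\mathcal Ff\|_2\le C\epsilon_{\mathcal S}^\zeta.
$$
The same two inequalities give $\|\langle\cdot\rangle^\alpha T_{\widehat\varphi}f'\|_2\le C$ for every $f'\in\mathcal D_\alpha$. We use this bound on $|t|>t_n$ and the definition of $\widehat f$ on $|t|\le t_n$. Lemma 3(b) then gives
$$
\|\widehat f-f\|_2\le C\big\{t_n^{-\alpha}+\|\langle\cdot\rangle^\beta(\widetilde\phi-\phi)\|_{L^2[-t_n,t_n]}+\epsilon_{\mathcal S}^\zeta+n^{-1/2}\big\}.
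$$
The expected square of the second term is at most $Ct_n^{2\beta+1}/n$, and $\mathbb E\epsilon_{\mathcal S}^{2\zeta}\le Cm^{-\zeta}$. ∎

## Appendix A5. Proof of the Inference Result

**Lemma 4 (Existence of the correction).** *For every fitted kernel in $\mathcal K$ and all real $\psi,\widehat\omega$ with $C^r$ norm at most $A$, equations (3) and (4) have solutions for which (5) is at most $C$.*

*Proof.* We omit hats and put $k=4\beta+5\le r-2$. By (8) and Lemma 3(a), $|\int\psi\,d\mu|\le C|T_\varphi\mu|_k$. The functions $\langle\cdot\rangle^{-k}T_\varphi\mu$ lie in $C_0(\mathbb R)$. The Hahn–Banach and Riesz theorems therefore give $\pi$ such that
$$
\int\psi\,d\mu=\int\mathcal F[\varphi_t\mu](t)\,\pi(dt),\qquad\int\langle t\rangle^{k-\beta}d|\pi|\le C.
$$
Taking $\mu=\delta_x$ proves (3).

For (4), let $\Gamma=(\Gamma_s)_{s\in\mathbb R}$ be a finite real linear combination of the families $s\mapsto\cos(sv)\delta_x$. Define
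$$
L\Gamma(s,t)=\mathcal F[\varphi_t\Gamma_s+\varphi_s\Gamma_t](s+t),\qquad\eta=|L\Gamma|_2,\qquad B_s=g_s\Gamma_s/w_s.
$$
For $|s|\le|t|$,
$$
\Big|\mathcal F\Big[\frac{g_t}{g_s}B_s+\frac{g_s}{g_t}B_t\Big](t-s)\Big|=\frac{|L\Gamma(-s,t)|}{w_sw_t}\le C\eta\langle t\rangle^{2\beta+2}.\tag{18}
$$
Lemma 2 with $p=2$ gives $|\mathcal FB_s(\tau)|\le C\eta\rho(s,\tau)^{k/2}$ for $|s|\ge s_*$. For $|s|\le s_*\le|t|$, (18) then gives $|\mathcal F[g_tB_s/g_s](t-s)|\le C\eta\langle t\rangle^k$. Lemma 3(a) extends the bound on $B_s$ to $|s|\le s_*$. Hence, for all $s$ and $\tau$,
$$
|\mathcal F\Gamma_s(\tau)|\le C\eta\,\langle s\rangle^{-\beta}\rho(s,\tau)^{k/2}.
$$

It follows from (8) that the real linear functional
$$
\Lambda(\Gamma)=\operatorname{Re}\int\mathcal F[\omega(\Gamma_t-\varphi_t\Gamma_0)](t)\,\pi(dt)
$$
satisfies $|\Lambda(\Gamma)|\le C|L\Gamma|_2$. Applying the Hahn–Banach and Riesz theorems in $C_0(\mathbb R^2)$ gives
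$$
\Lambda(\Gamma)=\operatorname{Re}\int L\Gamma\,d\Pi,\qquad \int\langle(s,t)\rangle^2d|\Pi|\le C.
$$
We may symmetrize $\Pi$, because $L\Gamma$ is symmetric. For $\Gamma_s=\cos(sv)\delta_x$, this identity is (4). ∎

**Proof of Theorem 5.** Condition on the fitting halves, and first consider a single moment. Let $d_t=\varphi_t-\widehat\varphi_t$. By (3),
$$
\Delta(x):=\int h(x+u)K(du\mid x)-\psi(x)=\operatorname{Re}\int e^{itx}d_t(x)\,\pi(dt).
$$
Integrate (4) in $v$, first against $K(dv\mid x)$ and then against $\widehat K(dv\mid x)$. This gives
$$
2\operatorname{Re}\int e^{i(s+t)x}\varphi_s\widehat\varphi_t\,d\Pi=\widehat\omega\Delta,\qquad\operatorname{Re}\int e^{i(s+t)x}\widehat\varphi_s\widehat\varphi_t\,d\Pi=0.
$$
We also have $\mathbb E_{\mathcal T}\{Hh(W)\}=\theta+\int\omega\Delta\,dP$ and
$$
\varphi_s\varphi_t=\varphi_s\widehat\varphi_t+\widehat\varphi_s\varphi_t-\widehat\varphi_s\widehat\varphi_t+d_sd_t.
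$$
The conditional bias of $\widehat\theta^{\,c}$ is therefore exactly
$$
\int(\omega-\widehat\omega)\Delta\,dP-\operatorname{Re}\int\mathcal F[d_sd_tP](s+t)\,d\Pi.
$$
Let $\bar d=\sup_t\langle t\rangle^{-1}\|d_t\|_P$. By Cauchy–Schwarz and Lemma 4, the absolute bias is at most
$$
C\bar d\,(\bar d+\|\widehat\omega-\omega\|_P).\tag{19}
$$

Because $P$ has support $I$, the Arzelà–Ascoli theorem has the following consequence. A sequence that is bounded in $C^r$ and tends to zero in $L^2(P)$ tends to zero in $C^{j_0}$. By (17), $\|\xi_t\|_{C^{j_0}}$ thus tends to zero in probability, uniformly over bounded $t$. It is also bounded for all $t$, so
$$
\sup_t\langle t\rangle^{-1/2}\|\xi_t\|_{C^{j_0}}=o_p(1).\tag{20}
$$
Since $q-2\beta-2=-\frac12$, inserting (20) into (17) gives $\bar d^{\,2}=o_p(m^{-1/2})$.

Similarly, (16) and (8) give $\|\widehat\omega-\omega\|_P^2\le C\epsilon\|\widehat\omega-\omega\|_{C^{j_0}}$. The same compactness argument shows that this is $o_p(n^{-1/2})$. Hence (19) is $o_p(n^{-1/2})$ for each moment.

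Let $c=\nabla F(\theta)$. Conditionally on the fits, $c^\top\widehat\theta^{\,c}$ is a difference of two independent averages. The summands have uniformly bounded fourth moments, since $h_l$ and $\chi_l$ are uniformly bounded. Conditioning on $(X,V)$ gives
$$
\operatorname{Var}_{\mathcal T}\Big\{\sum_lc_lH_lh_l(W)\Big\}\ge\operatorname{Var}_{\mathcal T}\Big\{\sum_lc_lH_l(\psi_l+\Delta_l)(X)\Big\}.
$$
By (20), $\sup_x|\Delta_l(x)|=o_p(1)$. The right side is therefore bounded away from zero with probability tending to one.

Lyapunov's theorem, applied conditionally, gives asymptotic normality of the standardized $c^\top(\widehat\theta^{\,c}-\theta)$. The fourth-moment bounds show that each sample covariance matrix differs from its conditional population value by $o_p(1)$. Since $\widehat\theta^{\,c}-\theta=O_p(n^{-1/2})$, a first-order expansion of $F$ completes the proof. ∎
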